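\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The Worst-Case Agreement Time of Random Adaptation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random adaptation dynamics, $n$ agents copy one another's states with probabilities given by a time-varying chain of stochastic matrices. Parasnis, Verma, Franceschetti, and Touri proved that agreement occurs in finite time exactly when the chain is ergodic. We determine the worst-case distribution of the agreement time. Divide time into arbitrary blocks, let $\delta_k$ bound the Dobrushin coefficient of the $k$th block, and put $S=\sum_k(1-\delta_k^2)$. Over all such chains, the largest probability that the agents still disagree is $\Pr(K>S/n)+O(n^{-1}e^{-cS/n}\log n)$, where $K$ is the absorption time of Kingman's coalescent. The constants are absolute, and the factor $n^{-1}\log n$ is optimal. In particular, the worst-case mean agreement time on the clock $S$ is $2n+O(\log n)$. No reversibility, laziness, or common stationary distribution is assumed. As an application, we extend a conductance bound for the voter model to temporal conductance, answering a question of Rocha Avila, Dell, and Lapinskas.
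\end{abstract}

\section{INTRODUCTION}

A chain of stochastic matrices $\{Q(t)\}$ can drive a network in two ways. In distributed averaging, agent $i$ gives weight $q_{ij}(t)$ to the state of agent $j$. In random adaptation, a synchronous and time-varying voter model, agent $i$ copies that state with probability $q_{ij}(t)$. The main theorem of Parasnis, Verma, Franceschetti, and Touri~\cite[Theorem 1]{pvft} links the two: random adaptation reaches agreement in finite time almost surely (\textit{a.s.}), from every initial condition, if and only if the chain is ergodic.

That theorem gives no rate. Its proof uses blocks of time whose matrix products have a column bounded below by $1/(2n)$, and it bounds the expected number of such blocks by $(2n)^n$. We ask how long agreement can actually take, given the speed at which the averaging dynamics contracts. We obtain the following results.
\begin{enumerate}[leftmargin=*]
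\item \textbf{\textit{The Worst-Case Law:}} We measure time by a clock that advances by $1-\delta^2$ over a block with Dobrushin coefficient $\delta$. For every chain, the tail of the agreement time on this clock is at most that of $nK$, up to an error $O(n^{-1}\log n)$ that also decays exponentially in time (Theorem~\ref{thm:main}).
\item \textbf{\textit{Sharpness for Every Contraction Profile:}} For every sequence of Dobrushin coefficients, a lazy Wright--Fisher chain attains this bound up to the same error. The order of the error in the resulting two-sided estimate cannot be improved.
\item \textbf{\textit{The Worst-Case Mean:}} The mean agreement time on the clock is at most $2n+O(\log n)$. If averaging contracts by a factor $\delta$ every $h$ steps, the worst-case mean number of steps is $h(2n+O(\log n))/(1-\delta^2)$ (Theorem~\ref{thm:mean}).
\item \textbf{\textit{Extensions:}} We give explicit bounds for partial agreement (Theorem~\ref{thm:pair}). We also prove the bound $O(n\log n/\Phi^2)$ for the voter model on dynamic graphs of temporal conductance $\Phi$ (Theorem~\ref{thm:cond}).
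\end{enumerate}

\textit{Related works:} Voter models are dual to coalescing random walks~\cite{holley,aldousfill}. For static reversible chains, the coalescence time has been bounded in terms of the spectral gap~\cite{cooper}, hitting times~\cite{oliveira12,oliveiraperes}, and meeting and mixing times~\cite{kanade}. In the time-varying setting, Berenbrink et al.~\cite{berenbrink} and Rocha Avila, Dell, and Lapinskas~\cite{rocha} give conductance bounds for graphs with fixed degrees. Shimizu and Shiraga~\cite{shimizu} give a hitting-time bound for lazy reversible matrices with a common stationary distribution. These bounds hold up to constant factors. They use other parameters than ours and can be better for particular networks, but they do not apply to a general ergodic chain.

The closest results with sharp constants concern static chains. The uniform rank-one matrix gives the Wright--Fisher model, whose genealogy leads to Kingman's coalescent and whose mean coalescence time is asymptotic to $2n$~\cite{kingman,dalal}. McSweeney and Pittel~\cite{mcsweeney} treat other rank-one matrices. Oliveira~\cite{oliveira13} proves convergence to $K$, on the scale of the mean meeting time, for static chains satisfying mean-field conditions. Our theorem assumes no such conditions. It identifies $K$ as the extremal law among all chains, and it identifies the extremal time scale. The proof uses the representation of coalescing walks by killed independent walks, as in~\cite{oliveira12}, and the general method of perturbed test functions~\cite{kushner}. Its main ingredients are a collision kernel whose bounds are uniform over all chains (Lemma~\ref{lem:kernel}) and an estimate showing that the surviving walks do not cluster (Lemma~\ref{lem:survivors}).

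\textit{Notation:} Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $\bar n=n+16$, and $\lambda_N=\binom N2$. We write $\one$ for the all-ones vector, $\ind$ for an indicator, and $y_+=\max(y,0)$. Backward products are $Q(t:s)=Q(t-1)\cdots Q(s)$, with $Q(s:s)=I$. The Dobrushin coefficient of a stochastic matrix is
\[
\tau(P)=\tfrac12\max_{x,y}\sum_z|P(x,z)-P(y,z)|,
\]
and it satisfies $\tau(PP')\le\tau(P)\tau(P')$~\cite{seneta}. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{THE DYNAMICS AND ITS ANCESTRAL WALKS}\label{sec:model}

Let $\{Q(t)\}_{t\ge0}$ be a deterministic chain of $n\times n$ stochastic matrices. The dynamics of~\cite{pvft} is
\begin{equation}\label{eq:dyn}
\x(t+1)=A(t)\x(t),\qquad t\ge t_0,
\end{equation}
where row $i$ of $A(t)$ is the $j$th unit vector with probability $q_{ij}(t)$, independently over $i$ and $t$. Let $T$ be the first time $t\ge t_0$ at which all rows of $A(t:t_0)$ coincide. This is the agreement time when the initial states are distinct, and it bounds the agreement time for every initial state.

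We study $T$ by tracing states backwards. Given times $t_0<\dots<t_m$, put
\[
P_k=Q(t_{m-k+1}:t_{m-k}),\qquad P_{k,l}=P_{k+1}\cdots P_l,\qquad \psi_k=\tfrac1n\one^TP_{0,k},
\]
with $P_{k,k}=I$. Let $(X^a_k)_{0\le k\le m}$, $a\in[n]$, be independent Markov chains with $X_0^a=a$ that use $P_k$ in step $k$. Let $(\F_k)$ be their filtration. The set of \emph{live} walks starts as $\A_0=[n]$. A walk $a\in\A_{k-1}$ is \emph{killed} at time $k$ if $X^a_k=X^b_k$ for some $b\in\A_{k-1}$ with $b<a$, and the remaining walks form $\A_k$. Killed walks continue to move, and live walks always occupy distinct sites. With $N_k=|\A_k|$, Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:dual}
\Pr(T>t_m)\le\Pr(N_m\ge2).
\end{equation}
All lemmas are stated and proved in the Appendix.

\section{MAIN RESULTS}

We need a measure of time adapted to the chain, and a reference distribution.

\begin{definition}[\textbf{Mixing Clock}]
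A \emph{profile} consists of integers $t_0<t_1<\cdots$ and numbers $\delta_1,\delta_2,\ldots\in[0,1]$. A chain \emph{obeys} the profile if $\tau(Q(t_k:t_{k-1}))\le\delta_k$ for all $k$. The \emph{mixing clock} of the profile is $S_m=\sum_{k=1}^m(1-\delta_k^2)$.
\end{definition}

\begin{definition}[\textbf{Kingman Time}~\cite{kingman}]
Let $E_2,E_3,\dots$ be independent exponential variables of mean $1$. Put $K_N=\sum_{i=2}^NE_i/\lambda_i$ and $K=\lim_NK_N$, so that $\E K=2$. For $s\ge0$, put $\phi_N(s)=\Pr(K_N>s)$. For $N\ge2$, let $p_N$ be the density of $K_N$ and let $D_N=\phi_N-\phi_{N-1}$.
\end{definition}

For example, every profile is obeyed by its \emph{lazy Wright--Fisher chain}
\begin{equation}\label{eq:lazy}
Q(t_k-1)=\delta_kI+\frac{1-\delta_k}{n}\one\one^T\quad(k\ge1),\qquad Q(t)=I\ \text{ at all other times}.
\end{equation}
In this chain, two agents copy the same agent in block $k$ with probability $(1-\delta_k^2)/n$. For other chains obeying the same profile, this probability can be as small as about $(1-\delta_k)^2/n$, so a block-by-block comparison fails. Nevertheless, no chain is asymptotically slower than~\eqref{eq:lazy}.

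\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that, for every $n\ge2$, every profile, and every $m\ge0$,
\begin{equation}\label{eq:main}
\Big|\sup_Q\Pr(T>t_m)-\Pr\Big(K>\frac{S_m}n\Big)\Big|\le C\,\frac{\log n}{n}\,e^{-cS_m/n},
\end{equation}
where the supremum is over all chains obeying the profile. The same estimate holds for the chain~\eqref{eq:lazy} in place of the supremum. For no $c>0$ can the factor $n^{-1}\log n$ in~\eqref{eq:main} be replaced by $o(n^{-1}\log n)$.
\end{theorem}

\begin{proof}
Fix $m$ and write $S=S_m$. In the time order of the walks, put
\begin{equation}\label{eq:clock}
d_k=\delta_{m-k+1},\qquad w_k=1-d_k^2,\qquad u_k=w_1+\dots+w_k,\qquad d_{k,l}=d_{k+1}\cdots d_l .
\end{equation}
Then $u_m=S$ and $\tau(P_{k,l})\le d_{k,l}\le e^{-(u_l-u_k)/2}$. Lemma~\ref{lem:rough} gives the rough bounds
\begin{equation}\label{eq:rough}
\E[N_k\ind\{N_k\ge2\}]\le\frac{Cn}{1+u_k}e^{-u_k/(400n)},\qquad \Pr(N_k\ge2)\le Ce^{-u_k/(400n)}.
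\end{equation}
By Lemma~\ref{lem:kingman}, for $N\ge2$,
\begin{equation}\label{eq:king}
p_N=\lambda_ND_N,\qquad D_{N+1}\le D_N,\qquad p_N(s)\le3e^{-s},\qquad|p_N'(s)|\le6e^{-s}.
\end{equation}

\subsubsection*{Proof of the Upper Bound}
If $S<16$, then $\Pr(K>S/n)\ge1-48/n$ and there is nothing to prove. Otherwise, since $w_k\le1$, we can choose $0=k_0<\dots<k_\nu=m$ with
\[
16\le L_j:=u_{k_{j+1}}-u_{k_j}\le33\qquad(0\le j<\nu).
\]
We call $[k_j,k_{j+1}]$ the $j$th \emph{epoch}. Put $M_j=N_{k_j}$, $J_j=M_j-M_{j+1}$, and $s_j=(S-u_{k_j})/\bar n$. Note that $e^{-s_{j+1}}\le Ce^{-s_j}$.

\emph{Step 1: the killing rate.} Lemma~\ref{lem:kernel} provides symmetric functions $\gamma_k:[n]^2\to[0,1]$ with $\gamma_m\equiv8/\bar n$. Writing $\gamma_k^{ab}=\gamma_k(X_k^a,X_k^b)$, they satisfy
\begin{equation}\label{eq:drift}
\E[\gamma^{ab}_{k+1}\mid\F_k]=\gamma_k^{ab}+w_{k+1}/\bar n\qquad\text{on }\{X_k^a\ne X_k^b\}.
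\end{equation}
Let $\zeta_a$ be the killing time of $a$, and define
\begin{equation}\label{eq:GR}
G_k=\sum_{a,b\in\A_k,\ a<b}\gamma_k^{ab},\qquad
R_j=\sum_{a\in\A_{k_j}\setminus\A_{k_{j+1}}}\Big(\sum_{b\in\A_{k_j}\setminus\{a\}}\gamma_{\zeta_a}^{ab}-1\Big)_+ .
\end{equation}
By~\eqref{eq:drift}, the motion in step $k+1$ raises $G$ by $\lambda_{N_k}w_{k+1}/\bar n$ in conditional mean. During epoch $j$, killing $a$ lowers $G$ by at most $\sum_{b\in\A_{k_j}\setminus\{a\}}\gamma^{ab}_{\zeta_a}$, so all the killings in the epoch lower it by at most $J_j+R_j$. Also, $\lambda_{N_k}\ge\lambda_{M_j}-M_jJ_j$ throughout the epoch. Therefore
\begin{equation}\label{eq:rate}
\E\Big[\frac{\lambda_{M_j}L_j}{\bar n}-J_j\,\Big|\,\F_{k_j}\Big]\le
\E\Big[G_{k_{j+1}}-G_{k_j}+R_j+\frac{L_jM_jJ_j}{\bar n}\,\Big|\,\F_{k_j}\Big].
\end{equation}

\emph{Step 2: comparison with the Kingman time.} The number of live walks may drop abruptly, so we also use a count that decreases gradually:
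\begin{equation}\label{eq:bar}
\bar M_0=n,\qquad\bar M_j=\max\{2,\ M_j,\ \lfloor\bar M_{j-1}/2\rfloor\}.
\end{equation}
This sequence is nonincreasing. Let $\chi_j=\ind\{2\le M_j<\bar M_j\}$. If $\chi_j=1$, then $\bar M_j\le\bar M_{j-1}/2$, and so $\sum_j\chi_j\le\log_2n$. Define the $\F_{k_j}$-measurable weight
\[
W_j=D_{\bar M_j}(s_{j+1})\le Ce^{-s_j}/\bar M_j^2 .
\]
Since $D_N$ is nonincreasing in $N$, we have $\phi_{M_{j+1}}(s_{j+1})\le\phi_{M_j}(s_{j+1})-W_jJ_j$. If $M_j\ge2$, then~\eqref{eq:king} also gives
\[
\phi_{M_j}(s_{j+1})-\phi_{M_j}(s_j)\le\frac{L_j}{\bar n}\,p_{M_j}(s_{j+1})+\frac{Ce^{-s_j}}{n^2},
\]
and $p_{M_j}(s_{j+1})=\lambda_{M_j}W_j$ unless $\chi_j=1$. Hence, in all cases,
\[
\phi_{M_{j+1}}(s_{j+1})-\phi_{M_j}(s_j)\le W_j\Big(\frac{\lambda_{M_j}L_j}{\bar n}-J_j\Big)+Ce^{-s_j}\Big(\frac{\chi_j}n+\frac{\ind\{M_j\ge2\}}{n^2}\Big).
\]
We sum over $j$, take expectations, and apply~\eqref{eq:rate}. As $\phi_N(0)=\ind\{N\ge2\}$, this yields
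\begin{equation}\label{eq:errors}
\Pr(N_m\ge2)\le\phi_n(S/\bar n)+\mathcal E_1+\mathcal E_2,
\end{equation}
where
\begin{align*}
\mathcal E_1&=\sum_{j<\nu}\E\Big[W_j(G_{k_{j+1}}-G_{k_j})+W_jR_j+\frac{Ce^{-s_j}}{n^2}\ind\{M_j\ge2\}\Big],\\
\mathcal E_2&=\frac Cn\,\E\sum_{j<\nu}e^{-s_j}\Big(\chi_j+\frac{J_j}{M_j}\Big).
\end{align*}

\emph{Step 3: the error terms.} Put $Y_i=\E[M_i\ind\{M_i\ge2\}]$ and $U_j=\sum_{r=0}^j2^{-r}Y_{j-r}$. Lemma~\ref{lem:survivors} states that
\begin{equation}\label{eq:surv}
\E[G_{k_j}/\bar M_j^2]\le CU_j/n,\qquad\E[R_j/\bar M_j^2]\le CU_j/n^2\qquad(0\le j<\nu).
\end{equation}
Since $G\ge0$, summation by parts gives
\[
\sum_{j<\nu}W_j(G_{k_{j+1}}-G_{k_j})\le W_{\nu-1}G_m+\sum_{j=1}^{\nu-1}(W_{j-1}-W_j)G_{k_j}.
\]
Here $G_m=8\lambda_{N_m}/\bar n$, so $W_{\nu-1}G_m\le24\,\ind\{N_m\ge2\}/n$. Moreover, by~\eqref{eq:king},
\[
W_{j-1}-W_j\le D_{\bar M_j}(s_j)-D_{\bar M_j}(s_{j+1})\le\frac{Ce^{-s_j}}{n\bar M_j^2}.
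\]
Combining these bounds with~\eqref{eq:surv} and $\Pr(M_j\ge2)\le U_j$, we get
\[
\mathcal E_1\le\frac{24}n\Pr(N_m\ge2)+\frac C{n^2}\sum_{j<\nu}e^{-s_j}U_j .
\]
Because $16j\le u_{k_j}\le33j$, we have $e^{-s_j}\le e^{-S/(2000n)}e^{j/(50n)}$, and~\eqref{eq:rough} gives $Y_i\le Cn(1+i)^{-1}e^{-i/(25n)}$. Thus
\[
\sum_{j<\nu}e^{-s_j}U_j\le Cne^{-cS/n}\sum_{r\ge0}\Big(\frac{e^{1/100}}2\Big)^r\sum_{i\ge0}\frac{e^{-i/(50n)}}{1+i}\le Cne^{-cS/n}\log n .
\]
It follows that $\mathcal E_1\le Cn^{-1}e^{-cS/n}\log n$.

For $\mathcal E_2$, we have $\sum_j(\chi_j+J_j/M_j)\le C\log n$ on every path. The terms with $u_{k_j}<S/2$ have $e^{-s_j}\le e^{-S/(18n)}$. The other terms vanish unless $N_k\ge2$ at the first $k$ with $u_k\ge S/2$, an event of probability at most $Ce^{-S/(800n)}$. So $\mathcal E_2\le Cn^{-1}e^{-cS/n}\log n$ as well.

Finally, by~\eqref{eq:king},
\[
\phi_n(S/\bar n)\le\phi_n(S/n)+\frac{48S}{n\bar n}e^{-S/\bar n}\le\Pr(K>S/n)+\frac Cne^{-cS/n}.
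\]
Together with~\eqref{eq:dual} and~\eqref{eq:errors}, this proves the upper bound.

\subsubsection*{Proof of the Lower Bound}
For the chain~\eqref{eq:lazy}, equality holds in~\eqref{eq:dual} by Lemma~\ref{lem:dual}. In step $k$, each walk stays with probability $d=d_k$ and otherwise jumps to a uniform site. Condition on $\F_{k-1}$, suppose that $N=N_{k-1}\ge2$, and write $J=N-N_k$, $w=w_k$, and $s=(S-u_k)/n$.

Let $Z$ be the number of pairs in $\A_{k-1}$ that collide in this step, so that $J\le Z$. A given pair collides with probability $w/n$. A given triple collides with probability $(3d(1-d)^2+(1-d)^3)/n^2\le3w^2/n^2$. Hence
\[
\E J\le\lambda_Nw/n,\qquad\E[J(J-1)]\le\E[Z(Z-1)]\le3\lambda_N^2w^2/n^2 .
\]
If $N_k\le N/10$, then $N\ge10$, and we can choose $h=\lfloor N/10\rfloor$ of the $N$ walks that include all those that stayed and represent every occupied site. Each of the other walks jumped onto one of their sites. A union bound gives
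\[
\Pr(N_k\le N/10)\le2^N\Big(\frac{(1-d)h}n\Big)^{N-h}\le2^N10^{-0.9N}\,\frac{wN^2}{n^2}\le\frac{Cw}{n^2}.
\]
On this event we use $\phi_N(s)\le3e^{-s}$. On its complement, the last assertion of Lemma~\ref{lem:kingman} gives
\[
\phi_N(s)-\phi_{N-J}(s)=\sum_{i=0}^{J-1}D_{N-i}(s)\le JD_N(s)+Ce^{-s}\frac{J(J-1)}{N^3}.
\]
Using~\eqref{eq:king}, we conclude that
\[
\E[\phi_{N_k}(s)\mid\F_{k-1}]\ge\phi_N(s)-\frac wnp_N(s)-\frac{CwNe^{-s}}{n^2}\ge\phi_N\Big(s+\frac wn\Big)-\frac{CwNe^{-s}}{n^2}.
\]
There is no error when $N=1$. Summing over $k$ and using~\eqref{eq:rough}, we obtain
\[
\Pr(N_m\ge2)\ge\phi_n(S/n)-\frac Cne^{-cS/n}\sum_{k=1}^m\frac{w_ke^{-u_k/(800n)}}{1+u_k}.
\]
The sum is at most $\int_0^\infty(1+u)^{-1}e^{-u/(800n)}du\le C\log n$. Since $\Pr(K>s)-\phi_n(s)=\sum_{N>n}D_N(s)\le6e^{-s}/n$ for every $s\ge0$, the lower bound follows.

\subsubsection*{Proof of Optimality of the Error}
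Take $\delta_k=0$ for all $k$. Then all rows of $P_k$ are equal, and $N_k$ is the number of distinct values among $N_{k-1}$ independent samples from that row. This number increases stochastically with the sample size, and it is stochastically largest for the uniform row~\cite{wong}. To see the latter, condition on the number of samples that fall in two given sites. Equalizing the two probabilities maximizes the chance that both sites are hit, and repeatedly equalizing the largest and smallest entries leads to the uniform row. Hence the supremum in~\eqref{eq:main} equals $\Pr(N_m\ge2)$ for uniform rows, which we now assume.

By symmetry, $\E[1/N_{k+1}\mid N_k=N]$ is the probability that the first of $N$ uniform samples equals their maximum. This gives the classical identity~\cite{pathak}
\[
\E[1/N_{k+1}\mid N_k=N]=\frac1n\sum_{i=1}^nF(i/n),\qquad F(y)=y^{N-1}.
\]
This Riemann sum is at most $1/N+1/n$, so Jensen's inequality gives $\E N_k\ge n/(k+1)$. For $N\ge2$, the trapezoidal rule shows that it equals
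\[
\frac1N+\frac1{2n}+\frac1{12n^3}\sum_{i=1}^nF''(\xi_i)\qquad\text{for some }\xi_i\in\Big[\frac{i-1}n,\frac in\Big].
\]
For $3\le N\le n$, the function $F''$ is nondecreasing, so $\frac1n\sum_iF''(\xi_i)\ge F'(1-1/n)\ge(N-1)/e$. Summing the expected increments of $1/N_k$ now yields
\[
1\ge\frac1{2n}\sum_{k\ge0}\Pr(N_k\ge2)+\frac1{12en^2}\sum_{k<n}\Big(\frac n{k+1}-2\Big).
\]
Thus $\sum_{m\ge0}\Pr(N_m\ge2)\le2n-(\log n-2)/(6e)$, whereas $\sum_{m\ge0}\Pr(K>m/n)\ge2n$. An error bound $\varepsilon_ne^{-cm/n}$ in~\eqref{eq:main} therefore requires $\varepsilon_n(1+n/c)\ge(\log n-2)/(6e)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the sufficiency part of~\cite[Theorem 1]{pvft}. A chain is ergodic if and only if $\tau(Q(t:s))\to0$ for every $s$~\cite{chatterjee}. So, from any $t_0$, an ergodic chain obeys a profile with $\delta_k=1/2$, and~\eqref{eq:main} gives $T<\infty$ a.s. The necessity part follows from $\tau(Q(t:t_0))\le\Pr(T>t)$, which holds because $\tau$ is convex and $Q(t:t_0)=\E A(t:t_0)$.
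\end{remark}

The exponential factor in~\eqref{eq:main} lets us pass to expectations.

\begin{theorem}\label{thm:mean}
Fix a profile with $S_m\to\infty$, and let $\kappa=\min\{m:T\le t_m\}$. Over the chains obeying the profile,
\[
\big|\sup_Q\E[S_\kappa]-2n\big|\le C\log n .
\]
In particular, for $h\ge1$ and $0\le\delta<1$, over the chains with $\tau(Q(t+h:t))\le\delta$ for all $t\ge t_0$,
\begin{equation}\label{eq:uniform}
\sup_Q\E[T-t_0]=\frac{h}{1-\delta^2}\big(2n+O(\log n)\big),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
We have $\E[S_\kappa]=\sum_{m\ge0}(S_{m+1}-S_m)\Pr(T>t_m)$. The increments of the clock are at most $1$, so every nonincreasing $F\ge0$ satisfies
\[
\int_0^\infty F\le\sum_{m\ge0}(S_{m+1}-S_m)F(S_m)\le F(0)+\int_0^\infty F .
\]
Apply this to $F(u)=\Pr(K>u/n)$ and to $F(u)=e^{-cu/n}$. Theorem~\ref{thm:main} then gives the upper bound for every chain and the lower bound for the chain~\eqref{eq:lazy}. For~\eqref{eq:uniform}, take $t_k=t_0+kh$ and $\delta_k=\delta$. Then $T-t_0\le hS_\kappa/(1-\delta^2)$. Equality holds for~\eqref{eq:lazy}, and that chain has $\tau(Q(t+h:t))=\delta$ for all $t\ge t_0$.
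\end{proof}

\section{VARIANTS AND EXTENSIONS}

\subsection{Partial Agreement}
For two weaker forms of agreement, the lemmas give explicit constants.

\begin{theorem}\label{thm:pair}
If the chain obeys a profile, then for every initial state and all $i,j\in[n]$,
\[
\Pr\big(x_i(t_m)\ne x_j(t_m)\big)\le\frac{n+16}{n+8}\prod_{k=1}^m\Big(1-\frac{1-\delta_k^2}{n+16}\Big).
\]
Moreover, the expected number of distinct states at time $t_m$ is at most $1+\frac{200n}{1+S_m}e^{-S_m/(400n)}$.
\end{theorem}

\begin{proof}
Let $\Psi_k=(1-\gamma_k^{ij})\,\ind\{X_l^i\ne X_l^j\text{ for all }l\le k\}$. By~\eqref{eq:drift} and $0\le\gamma\le1$, we have $\E[\Psi_{k+1}\mid\F_k]\le(1-w_{k+1}/\bar n)\Psi_k$. Since $\Psi_0\le1$ and $1-\gamma_m=(n+8)/\bar n$, Lemma~\ref{lem:dual} with $B=\{i,j\}$ gives the first bound. The second follows from Lemmas~\ref{lem:dual} and~\ref{lem:rough}.
\end{proof}

For comparison, under~\eqref{eq:lazy} with distinct initial states, two agents disagree at time $t_m$ with probability exactly $\prod_{k\le m}(1-(1-\delta_k^2)/n)$.

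\subsection{Dynamic Graphs and Temporal Conductance}
Consider a sequence of simple graphs on $[n]$ in which each vertex has a fixed positive degree. Let $\vol(B)$ be the sum of the degrees in $B$. At each time, every agent keeps its state with probability $1/2$ and otherwise copies a uniform neighbor. Suppose that, for every window of $\Delta$ consecutive times and every $B$ with $0<\vol(B)\le\vol([n])/2$, some graph in the window has at least $\varphi\vol(B)$ edges leaving $B$. The largest possible ratio $\varphi/\Delta$ is the \emph{temporal conductance} $\Phi$ of~\cite{rocha}.

For $\Delta=1$, Berenbrink et al.~\cite{berenbrink} proved the bound $O(n\log n/\varphi^2)$ on the agreement time. Its extension to the setting of temporal conductance is left open in~\cite[Section 1.1]{rocha}. The bound holds with $\Phi$ in place of $\varphi$.

\begin{theorem}\label{thm:cond}
In this setting, if $\Phi>0$, then $\E[T-t_0]\le Cn\log n/\Phi^2$.
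\end{theorem}

\begin{proof}
We adapt the level-set proof of Cheeger's inequality~\cite{sinclair} to a window and then apply~\eqref{eq:uniform}. Each $Q(t)$ has spectrum in $[0,1]$ and is reversible for $\pi_i=\deg(i)/\vol([n])\ge n^{-2}$. Norms and variances below refer to $L^2(\pi)$. The flow $F_t(B)=\sum_{i\in B,j\notin B}\pi_iq_{ij}(t)$ satisfies $|F_t(B)-F_t(B')|\le\pi(B\triangle B')$.

Label a window $0,\dots,\Delta-1$ and let $\vv(t+1)=Q(t)\vv(t)$. After subtracting a constant, assume that $\vv(0)$ has $\pi$-median $0$. Put $y_i(t)=v_i(t)|v_i(t)|$ and $B_t=\{i:y_i(t)>\theta\}$. Applying the hypothesis to $B_0$ or its complement gives
\[
\frac\varphi2\min\{\pi(B_0),1-\pi(B_0)\}\le\max_{t<\Delta}F_t(B_0)\le\sum_{t<\Delta}\big(F_t(B_t)+\pi(B_t\triangle B_{t+1})\big).
\]
Integrating over $\theta\in\R$, we get
\[
\frac\varphi2\|\vv(0)\|^2\le\sum_{t<\Delta}\Big(\frac12\sum_{i,j}\pi_iq_{ij}(t)|y_i(t)-y_j(t)|+\sum_i\pi_i|y_i(t+1)-y_i(t)|\Big).
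\]
Let $\mathcal D_t=\langle\vv(t),(I-Q(t))\vv(t)\rangle$. As the spectrum lies in $[0,1]$,
\[
\|\vv(t+1)-\vv(t)\|^2\le\mathcal D_t\le\Var\vv(t)-\Var\vv(t+1).
\]
By $\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$ and the Cauchy--Schwarz inequality, the $t$th summand above is at most $(\sqrt2+2)\|\vv(0)\|\sqrt{\mathcal D_t}$. Hence $\sum_t\mathcal D_t\ge\varphi^2\|\vv(0)\|^2/(64\Delta)$, and so
\[
\Var\vv(\Delta)\le\Big(1-\frac{\varphi^2}{64\Delta}\Big)\Var\vv(0).
\]
Applying this to indicator vectors over $r$ windows and using $\pi_i\ge n^{-2}$, we obtain $\tau(Q(t+r\Delta:t))\le ne^{-r\varphi^2/(128\Delta)}$. Thus~\eqref{eq:uniform} applies with $\delta=1/2$ and $h\le C(\Delta/\varphi)^2\log n$.
\end{proof}

\section{CONCLUSION}
We have sharpened the equivalence between ergodicity and finite agreement to a worst-case law. For every contraction profile, the slowest agreement time on the mixing clock is approximately $n$ times the Kingman time, and lazy Wright--Fisher chains attain it. The error $n^{-1}\log n$ is optimal for the two-sided estimate, but the example that shows this agrees sooner than the Kingman time predicts. We do not know whether the logarithm is needed in the upper bound alone, or whether $\E[S_\kappa]\le2n+O(1)$ holds for every chain.

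\section*{Appendix}
We use the notation of Section~\ref{sec:model} and of~\eqref{eq:clock}. The first lemma is the usual duality, combined with the fact that ignoring collisions inside blocks can only delay coalescence. Compare~\cite{oliveira12,shimizu} and~\cite[Lemma 1]{pvft}.

\begin{lemma}\label{lem:dual}
Let $B\subseteq[n]$, and start the killing rule from $\A_0=B$. The number of distinct rows of $A(t_m:t_0)$ with indices in $B$ is stochastically at most $|\A_m|$. The two have the same law if each block contains at most one matrix $Q(t)\ne I$.
\end{lemma}

\begin{proof}
Let $\sigma_t(i)$ be the agent that $i$ copies at time $t$. The number of rows in question is the size of the image of $B$ under $\sigma_{t_0}\circ\dots\circ\sigma_{t_m-1}$. Let $B_k$ be the image after the maps of the $k$ latest blocks have been applied. We construct, by induction, a coupling with $B_k\subseteq\{X_k^a:a\in\A_k\}$.

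Realize the next steps of the live walks as the endpoints of independent paths that use the matrices of the block one at a time. Among the paths starting in $B_k$, whenever several undeleted paths coincide, delete all but one. The undeleted paths move independently from distinct sites, so their positions have the law of the successive images of $B_k$. Their endpoints lie in $\{X_{k+1}^a:a\in\A_k\}=\{X_{k+1}^a:a\in\A_{k+1}\}$. If the block has at most one nontrivial step, the construction also preserves equality of the two sets.
\end{proof}

\begin{lemma}\label{lem:kernel}
There are functions $f_l:[n]\to[0,1]$ with $f_l\psi_l\le2/n$ such that, for $k\le l$ and all $x,y$,
\begin{equation}\label{eq:overlap}
\sum_zf_l(z)\min\{P_{k,l}(x,z),\psi_l(z)\}\min\{P_{k,l}(y,z),\psi_l(z)\}\ge\frac{1-4d_{k,l}}n .
\end{equation}
There are also symmetric functions $\gamma_k:[n]^2\to[0,1]$ with $\gamma_m\equiv8/\bar n$ such that
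\[
\sum_y\psi_k(y)\gamma_k(x,y)\le\frac{12}{\bar n},\qquad
(P_{k+1}\gamma_{k+1}P_{k+1}^T)(x,y)\le\gamma_k(x,y)+\frac{w_{k+1}}{\bar n},
\]
and the last inequality is an equality when $x\ne y$.
\end{lemma}

\begin{proof}
Start with $f_l(z)=\min\{1,2/(n\psi_l(z))\}$. Summing the inequality $y\min(y,2)\ge2y-1$ over the values $y=n\psi_l(z)$ shows that $\sum_zf_l(z)\psi_l(z)^2\ge1/n$. Scale $f_l$ down so that this sum equals $1/n$.

The vector $\psi_l=\psi_kP_{k,l}$ is a mixture of the rows of $P_{k,l}$. So the positive and negative parts $\eta_x^\pm$ of $P_{k,l}(x,\cdot)-\psi_l$ each have mass at most $d_{k,l}$, and $\sum_zf_l\psi_l\eta_x^\pm\le2d_{k,l}/n$. Expanding $\sum_zf_l(\psi_l-\eta_x^-)(\psi_l-\eta_y^-)$ gives~\eqref{eq:overlap}. Now put
\[
b_{k,l}(x,y)=\sum_zf_l(z)P_{k,l}(x,z)P_{k,l}(y,z)-\frac1n .
\]
From~\eqref{eq:overlap} and $P_{k,l}(x,\cdot)\le\psi_l+\eta_x^+$, we get
\[
-\frac{4d_{k,l}}n\le b_{k,l}\le d_{k,l}^2+\frac{4d_{k,l}}n,\qquad\sum_y\psi_k(y)b_{k,l}(x,y)\le\frac{2d_{k,l}}n .
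\]
The weights $w_l=1-d_l^2$ make the following sums telescope:
\[
\sum_{l=k}^{m-1}w_{l+1}d_{k,l}^2=1-d_{k,m}^2\le1,\qquad
\sum_{l=k}^{m-1}w_{l+1}d_{k,l}\le2\sum_{l=k}^{m-1}(d_{k,l}-d_{k,l+1})\le2 .
\]
Thus $g_k=\sum_{l=k}^{m-1}w_{l+1}b_{k,l}$ satisfies $-8/n\le g_k\le1+8/n$ and $\sum_y\psi_k(y)g_k(x,y)\le4/n$. Also $g_m=0$, and separating the term $l=k$ gives
\[
(P_{k+1}g_{k+1}P_{k+1}^T)(x,y)=g_k(x,y)+\frac{w_{k+1}}n-w_{k+1}f_k(x)\ind\{x=y\}.
\]
Take $\gamma_k=(ng_k+8)/\bar n$.
\end{proof}

\begin{lemma}\label{lem:rough}
For $0\le k\le m$, we have $\E N_k-1\le\frac{200n}{1+u_k}e^{-u_k/(400n)}$. In particular,~\eqref{eq:rough} holds.
\end{lemma}

\begin{proof}
Suppose that $u_l-u_k\ge16$, and condition on $\F_k$. Live walks occupy distinct sites, so $N_k-N_l$ is at least the number of $a\in\A_k$ with $X_l^a=X_l^b$ for some smaller $b\in\A_k$. Put $\mu_a=\min\{P_{k,l}(X_k^a,\cdot),\psi_l\}$. A given $a$ has this property with probability at least
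\[
\sum_z\mu_a(z)\Big(1-\exp\Big(-f_l(z)\sum_{b\in\A_k,\,b<a}\mu_b(z)\Big)\Big).
\]
The exponent has absolute value at most $nf_l\psi_l\le2$, and $1-e^{-y}\ge2y/5$ on $[0,2]$. By~\eqref{eq:overlap} and $d_{k,l}\le e^{-8}$, we obtain $\E[N_k-N_l\mid\F_k]\ge\lambda_{N_k}/(5n)$.

Cut time greedily into stretches with clock lengths in $[16,17)$, and let $y_j+1$ be the expected number of live walks after $j$ stretches. Jensen's inequality gives $y_{j+1}\le y_j-y_j(y_j+1)/(10n)$. Unless $y_{j+1}=0$, it follows that
\[
1+\frac1{y_{j+1}}\ge\Big(1+\frac1{y_j}\Big)\Big(1+\frac1{10n}\Big).
\]
Since $y_0=n-1$, we get $y_j\le(e^{(j+1)/(11n)}-1)^{-1}$. The number $j$ of stretches completed by time $k$ satisfies $17(j+1)\ge1+u_k$. The inequality $e^y-1\ge ye^{y/2}$ now gives the stated bound. Finally, $N\ind\{N\ge2\}\le2(N-1)$, and the second bound in~\eqref{eq:rough} is trivial when $u_k\le n$.
\end{proof}

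\begin{lemma}\label{lem:kingman}
The relations~\eqref{eq:king} hold. Moreover, $D_{N-1}(s)-D_N(s)\le Ce^{-s}/N^3$ for $N\ge3$.
\end{lemma}

\begin{proof}
The identity $p_N=\lambda_ND_N$ is the backward equation of the pure death chain with rates $\lambda_N$. In Kingman's exchangeable coalescent~\cite{kingman}, $K_N$ has the law of the time at which $1,\dots,N$ first lie in one block. So $D_N(s)$ is the probability that, at time $s$, the elements $1,\dots,N-1$ share a block that does not contain $N$. By exchangeability we may replace this last element by $N+1$, which shows that $D_{N+1}\le D_N$.

We have $p_2(s)=e^{-s}$ and $\E e^{K-K_2}=\prod_{i\ge3}\lambda_i/(\lambda_i-1)=3$, so convolution gives $p_N(s)\le3e^{-s}$. The function $p_3(s)=\frac32(e^{-s}-e^{-3s})\ind\{s\ge0\}$ is Lipschitz on $\R$, with $|p_3'(s)|\le3e^{-s}$. Since $\E e^{K-K_3}=2$, convolution gives $|p_N'(s)|\le6e^{-s}$ for $N\ge3$, and the case $N=2$ is immediate.

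For $N\ge3$, differentiating $p_N=\lambda_ND_N$ gives $p_{N-1}-p_N=p_N'/\lambda_N$. Hence
\[
D_{N-1}-D_N=p_{N-1}\Big(\frac1{\lambda_{N-1}}-\frac1{\lambda_N}\Big)+\frac{p_N'}{\lambda_N^2}\le\frac{Ce^{-s}}{N^3}.\qedhere
\]
\end{proof}

The next lemma controls encounters of three walks at arbitrary stopping times. It is needed because an epoch may contain any number of steps.

\begin{lemma}\label{lem:three}
Let $k\le k'$ and $u_{k'}-u_k\le33$. Consider independent pairs $(\omega^a,(X_l^a)_{k\le l\le k'})$, $a\in[n]$, such that, given the mark $\omega^a$, the path $X^a$ is a Markov chain with transitions $P_{k+1},\dots,P_{k'}$ and any initial law. Let $\CC_1,\CC_2,\CC_3\subseteq[n]$ be random sets for which membership of $a$ is determined by $\omega^a$. Suppose that, for some $M>0$ and $0<\varepsilon\le1$,
\[
\mu_i(z):=\sum_a\Pr(a\in\CC_i,\ X_k^a=z)\le M\psi_k(z)\quad(i=1,2,3),\qquad\min_i\E|\CC_i|\le\varepsilon M .
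\]
Then
\begin{equation}\label{eq:two}
\E\sum_{a\in\CC_1}\sum_{b\in\CC_2\setminus\{a\}}\gamma_k^{ab}\le\frac{CM}n\min\{\E|\CC_1|,\E|\CC_2|\}.
\end{equation}
Also, for $\theta>0$ and any stopping times $\zeta_a\in[k,k']$ of the filtration generated by all marks and paths,
\begin{equation}\label{eq:three}
\E\sum_{a\in\CC_1}\sum_{b\in\CC_2\setminus\{a\}}\gamma_{\zeta_a}^{ab}\,\ind\Big\{\sum_{b'\in\CC_3\setminus\{a,b\}}\gamma_{\zeta_a}^{ab'}\ge\theta\Big\}\le\frac{C\sqrt\varepsilon\,M^3}{\theta n^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde\gamma_l=\gamma_l+(u_{k'}-u_l)/\bar n\ge\gamma_l$, and define
\[
h_l^{b,i}(x)=\E[\ind\{b\in\CC_i\}\tilde\gamma_l(x,X_l^b)],\qquad H_l^i=\sum_bh_l^{b,i}.
\]
By Lemma~\ref{lem:kernel}, the processes $\tilde\gamma_l^{ab}$ (for $a\ne b$), $h_l^{b,i}(X_l^a)$, and $H_l^i(X_l^a)$ are nonnegative supermartingales. Since $\mu_iP_{k,l}\le M\psi_l$, the same lemma gives $H_l^i\le\beta:=45M/n$. Write $\ind_a=\ind\{a\in\CC_1\}$. By symmetry of $\tilde\gamma_k$,
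\begin{equation}\label{eq:I}
I_i:=\sum_a\E[\ind_aH_k^i(X_k^a)]=\sum_{x,z}\mu_1(x)\mu_i(z)\tilde\gamma_k(x,z)\le\beta\min\{\E|\CC_1|,\E|\CC_i|\}.
\end{equation}
The left side of~\eqref{eq:two} is at most $I_2$, which proves~\eqref{eq:two}.

Below, a first time that does not occur in $[k,k']$ is $\infty$, and all supermartingales are $0$ at $\infty$. Fix $a$. Let $\sigma$ be the first time at which $\Gamma_l=\sum_{b'\in\CC_3\setminus\{a\}}\tilde\gamma_l^{ab'}$ is at least $\theta$. For $b\ne a$, define $\sigma_b\ge\sigma$ in the same way with $b$ omitted from the sum. The indicator in~\eqref{eq:three} forces $\sigma_b\le\zeta_a$. Moreover, $(\omega^a,X^a,\sigma_b)$ is independent of $(\omega^b,X^b)$. By optional stopping, used twice, the $(a,b)$ term of~\eqref{eq:three} is at most
\[
\E[\ind_a\ind\{b\in\CC_2\}\tilde\gamma^{ab}_{\sigma_b}]=\E[\ind_ah^{b,2}_{\sigma_b}(X^a_{\sigma_b})]\le\E[\ind_ah^{b,2}_\sigma(X^a_\sigma)].
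\]
So the sum over $b$ is at most $\E[\ind_aH^2_\sigma(X^a_\sigma)]$.

For $0<\alpha\le1$, let $\sigma'$ be the first time at which $H_l^2(X_l^a)>\alpha\beta$. Then
\[
H^2_\sigma(X_\sigma^a)\le\alpha\beta\,\ind\{\sigma<\infty\}+\beta\,\ind\{\sigma'\le\sigma<\infty\}.
\]
The maximal inequality gives $\theta\Pr(a\in\CC_1,\sigma<\infty)\le\E[\ind_aH_k^3(X_k^a)]$. Since $\sigma'$ depends only on $X^a$, it also gives
\[
\theta\Pr(a\in\CC_1,\ \sigma'\le\sigma<\infty)\le\E[\ind_a\Gamma_{\sigma'}]\le\beta\Pr(a\in\CC_1,\ \sigma'<\infty)\le\alpha^{-1}\E[\ind_aH_k^2(X_k^a)].
\]
Summing over $a$ bounds the left side of~\eqref{eq:three} by $(\beta/\theta)(\alpha I_3+\alpha^{-1}I_2)$. When $\alpha=1$, we have $\sigma'=\infty$, and the term with $I_2$ is absent. Take $\alpha=\sqrt\varepsilon$ if $\E|\CC_2|\le\varepsilon M$, and $\alpha=1$ otherwise. By~\eqref{eq:I}, the result is at most $2\sqrt\varepsilon\,\beta^2M/\theta$.
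\end{proof}

The live walks are not independent. To apply Lemma~\ref{lem:three}, we classify the walks by how far back we must look before their positions can be coupled with samples from $\psi_k$.

\begin{lemma}\label{lem:survivors}
The quantities defined in~\eqref{eq:GR} and~\eqref{eq:bar} satisfy~\eqref{eq:surv}.
\end{lemma}

\begin{proof}
Fix $j<\nu$, and put $k=k_j$ and $k'=k_{j+1}$. Give each walk an independent uniform variable $V^a\in[0,1]$. For $0\le r<j$, call $a$ \emph{$r$-good} if
\[
V^a\,P_{k_{j-r},k}(X^a_{k_{j-r}},X_k^a)\le\psi_k(X_k^a).
\]
Then
\begin{equation}\label{eq:good}
\Pr(a\text{ is $r$-good},\ X_k^a=z\mid\F_{k_{j-r}})=\min\{P_{k_{j-r},k}(X^a_{k_{j-r}},z),\psi_k(z)\}.
\end{equation}
In particular, $a$ fails to be $r$-good with conditional probability at most $d_{k_{j-r},k}\le e^{-8r}$. Declare every walk $j$-good. Let $\rho(a)$ be the least $r\ge0$ such that $a$ is $r'$-good for all $r\le r'\le j$. It is a function of the mark $\omega^a=(V^a,X^a_0,\dots,X^a_k)$.

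Fix $r_1,r_2,r_3\in\{0,\dots,j\}$, let $r$ be their maximum, and condition on $\F_{k_{j-r}}$. The marked walks remain independent, and $\A_{k_{j-r}}$ is now a fixed set. We claim that Lemma~\ref{lem:three} applies with
\[
\CC_i=\{a\in\A_{k_{j-r}}:\rho(a)=r_i\},\qquad M=M_{j-r},\qquad\varepsilon=\varepsilon_r:=\min\{1,e^{-8(r-1)}\}.
\]
Indeed, every member of $\CC_i$ is $r$-good. So $\mu_i\le M\psi_k$ follows from~\eqref{eq:good} when $r<j$, and from $\sum_a\Pr(X_k^a=z)=n\psi_k(z)$ when $r=j$. If $r_i=r\ge1$, no member of $\CC_i$ is $(r-1)$-good, so $\E|\CC_i|\le\varepsilon_rM$. For $r=0$ this last bound is trivial. Note also that~\eqref{eq:bar} gives
\begin{equation}\label{eq:lag}
\bar M_j\ge\max\{1,\lfloor2^{-r}M_{j-r}\rfloor\}\ge2^{-r-1}M_{j-r}.
\end{equation}

For numbers $y_b\in[0,1]$, we have
\[
\Big(\sum_by_b-1\Big)_+\le\sum_by_b\,\ind\Big\{\sum_{b'\ne b}y_{b'}\ge\frac12\Big\},
\]
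because, when the total exceeds $1$, at most one of the indicators can vanish. Apply this to each term of $R_j$. If a sum over $b'$ is at least $1/2$, then its part with $\rho(b')=r_3$ is at least $2^{-r_3-2}$ for some $r_3$. Split the sums over $a$ and $b$ according to $\rho(a)=r_1$ and $\rho(b)=r_2$, and enlarge $\A_k$ to $\A_{k_{j-r}}$. This bounds $R_j$ by the sum, over $(r_1,r_2,r_3)$, of the random variables in~\eqref{eq:three}, with $\theta=2^{-r_3-2}$ and with the killing times truncated to $[k,k']$.

Each of these variables vanishes when $M_{j-r}=1$, and at most $3(r+1)^2$ triples have maximum $r$. By~\eqref{eq:three} and~\eqref{eq:lag},
\[
\E[R_j/\bar M_j^2]\le\frac C{n^2}\sum_{r=0}^j(r+1)^2\,8^re^{-4r}\,Y_{j-r}\le\frac{CU_j}{n^2},
\]
since $8e^{-4}<1/2$. In the same way, split $G_k$ according to $(r_1,r_2)$, take $r_3=r_2$, and use~\eqref{eq:two} and~\eqref{eq:lag}. This gives
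\[
\E[G_k/\bar M_j^2]\le\frac Cn\sum_{r=0}^j(r+1)\,4^re^{-8r}\Pr(M_{j-r}\ge2)\le\frac{CU_j}n .\qedhere
\]
\end{proof}

\end{document}
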